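# Fair Treatment Effect Estimation in Censored Data without Constraint Qualifications: Minimax Rates and Uniform Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) estimate heterogeneous survival treatment effects by projecting them onto a basis under fairness constraints. Their main theorem fixes the distribution, the basis and the constraints, and obtains normality from two unverifiable regularity conditions. We remove these restrictions for parity constraints on known subgroups. First, we determine the minimax risk, up to constants, jointly in the sample size, the dimension, the number of constraints, the tolerance and the conditioning. The worst-case rate is $n^{-1/4}$, already with two constraints. Second, we show that a small random tightening of the tolerances restores the root-$n$ rate and asymptotic normality. This holds uniformly over distributions, with no constraint qualification and with exponentially many constraints. For subgroups of bounded overlap, no other randomization gives a better rate.

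## 1 Introduction

### 1.1 Background

Theorem 3.1 of Wang et al. (2025) concerns the coefficient $\beta^*$ of the best fair linear approximation to the conditional average treatment effect (CATE). It states a root-$n$ rate up to a product of nuisance errors. It also gives a normal limit under the linear independence constraint qualification (LICQ) and strict complementarity (SC).

Fairness audits often compare many similar subgroups. The constraints are then numerous, nearly parallel and nearly active together, and a limit at one fixed distribution can mislead. We ask what accuracy is attainable in this situation, and whether normal inference can be recovered.

### 1.2 Related Works

The closest results are the theorem above and its uncensored predecessor (Kim and Zubizarreta, 2023). Limit laws and local optimality for fixed stochastic programs appear in Shapiro (1993) and Duchi and Ruan (2021). Lipschitz stability at a fixed program (Robinson, 1982) and square-root stability in general (Attouch and Wets, 1993) are classical. Oliveira and Thompson (2023) give finite-sample upper bounds for convex programs with estimated constraints. We know of no matching minimax theory for the solution. One term in our rate has the form found in convex aggregation (Tsybakov, 2003).

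Hsieh et al. (2022) construct confidence sets by inverting optimality conditions. For the value of a linear program, Cho and Russell (2024) use non-vanishing random perturbations to obtain uniformly valid conservative inference, and Budanova and Mbakop (2026) use feasibility tests. That LICQ and SC hold for almost every perturbation is due to Spingarn and Rockafellar (1979). Our contribution here is a quantitative version that is free of the dimension and logarithmic in the number of constraints. Its proof borrows exponential perturbations from Kalai and Vempala (2005) and the leave-one-out threshold from Mulmuley et al. (1987).

The censoring correction we use is due to Rubin and van der Laan (2007); see also Cui et al. (2023).

### 1.3 Contributions

Let there be $k$ basis functions and $m$ constraints with tolerance $\delta$, and let each subgroup have expected size at least $N$. Apart from nuisance error, we prove the following.

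1. With no constraint qualification, the minimax squared error is $1\wedge\{k/(N\delta^2)+\sqrt{\log m/(N\delta^2)}\}$. Theorem 3.1 gives the full transition to well-conditioned problems.
2. Randomly tightening the tolerances by at most a fraction $\eta$ gives the optimal squared error $(k+\eta^{-1}\log m)/(N\delta^2)$ under bounded overlap. Wald intervals become uniformly valid under any overlap (Theorem 3.2).
3. The rate in item 1 is also the minimax excess risk of a fit required to satisfy all population constraints (Theorem 3.3).

## 2 Methodology

### 2.1 Motivating Example

Let $X$ be uniform on $[0,1]$ and independent of the sensitive attribute $S$. Take the CATE $X/2$, the basis $(1,X)$, and demographic parity with tolerance zero. The population constraint is void, so the target slope is $1/2$. The two sample means of $X$ differ almost surely, so the fitted slope is $0$, even with exact nuisance functions. Part (i) of the theorem of Wang et al. therefore needs a further hypothesis.

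Positive tolerances repair the statement at a fixed law, but not uniformly. The projection of $(1,0)$ onto
$$\{(x,y):\ 2x+\theta y\le1+u,\ \ 2x-\theta y\le 1-u\}$$
is $(1/2,u/\theta)$ for $|u|\le\theta^2/4$. When $\theta\asymp n^{-1/4}$, an error $u\asymp n^{-1/2}$ moves the solution by order $n^{-1/4}$.

### 2.2 Problem Setup

We observe $n$ independent copies of $(U,\Delta,A,W)$. Here $W=(X,S)$, the treatment is $A\in\{0,1\}$, $U=T\wedge C$ and $\Delta=\mathbb 1(T\le C)$. Time is scaled so that the restricted survival time $T$ lies in $(0,1]$. We assume consistency, no unmeasured confounding, positivity, and $C\perp T\mid(W,A)$. Suppressing $W$, write
$$\pi_a=\mathbb P(A=a\mid W),\qquad H_a(t)=\mathbb P(C\ge t\mid W,A=a),\qquad \mu_a(t)=\mathbb E(T\mid T>t,W,A=a),$$
with $H_a$ continuous and positive on $[0,1]$. The CATE is $\tau=\mu_1(0)-\mu_0(0)$.

**Censoring.** The empirical program of Wang et al. contains the unknown imputation error. We use a computable pseudo-outcome instead. Cross-fit the nuisance functions on two equal folds. Take $\hat\mu_a\in[0,1]$, take $\hat H_a$ to be a continuous survival function, and bound $\hat\pi_a,\hat H_a$ away from zero. Put
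$$T^{\rm dr}=\frac{\Delta U+(1-\Delta)\hat\mu_A(U)}{\hat H_A(U)}-\int_0^U\hat\mu_A\,d\frac1{\hat H_A},\qquad
Y=\hat\mu_1(0)-\hat\mu_0(0)+\frac{2A-1}{\hat\pi_A}\{T^{\rm dr}-\hat\mu_A(0)\}.$$
Averaging $T^{\rm dr}$ over $C$ gives $T+\int_0^T(T-\hat\mu_A)\,d(H_A/\hat H_A)$. Hence, given the training fold, $\mathbb E(Y\mid W)=\tau+r$, where
$$r=\sum_a(2a-1)\Big[\Big(\frac{\pi_a}{\hat\pi_a}-1\Big)(\mu_a-\hat\mu_a)(0)+\frac{\pi_a}{\hat\pi_a}\int_0^1\mathbb P(T>t\mid W,A=a)(\mu_a-\hat\mu_a)(t)\,d\frac{H_a}{\hat H_a}(t)\Big].$$
Let $R$ be the larger value of $\|r\|_{2,\mathbb P}$ over the two folds. This remainder is doubly robust: it vanishes if either $\hat\mu$ or $(\hat\pi,\hat H)$ is correct.

### 2.3 Proposed Framework

Let $b=b(W)\in\mathbb R^k$ be the basis. For $j\le m$, let $B_{j0},B_{j1}$ be known subgroups, called cells. Write $b_B=\mathbb E(b\mid W\in B)$, and let $L$ be the matrix with rows $L_j=b_{B_{j1}}-b_{B_{j0}}$. The target $\beta^*$ solves
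$$\min_\beta\ Q(\beta)=\mathbb E(\tau-\beta^\top b)^2\quad\text{s.t.}\quad |L_j^\top\beta|\le\delta_j,\quad j\le m.\tag{P}$$
This covers demographic parity, conditional statistical parity, and their multi-category and intersectional versions.

**Random tolerances.** Given a nominal level $\delta\in(0,1]$ and $\eta\in(0,1/2]$, we propose
$$\delta_j=(1-\eta)\delta+\eta\delta\,\frac{\log(1+mV_j)}{\log(1+m)},\tag{1}$$
where the $V_j$ are independent uniform variables on $[0,1]$, independent of the data. The target is then the solution of (P) at the realized tolerances.

This target satisfies every nominal constraint, and its objective exceeds the nominal optimum by at most $\eta$. Indeed, $1-\eta$ times the nominal solution is feasible and increases $Q$ by at most $\eta/2+\eta^2$.

### 2.4 Estimation

Let $\hat b_B$ be the sample mean of $b$ in $B$, define $\hat L$ accordingly, and put $\hat G=\mathbb P_n(bb^\top)$. The estimator $\hat\beta$ solves
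$$\min_\beta\ \tfrac12\beta^\top\hat G\beta-\beta^\top\mathbb P_n(bY)\quad\text{s.t.}\quad|\hat L_j^\top\beta|\le\delta_j,\quad j\le m.$$
Let $\hat{\mathcal A}$ be its active set and $\hat\lambda$ its signed multiplier (Appendix A).

For inference on $v^\top\beta^*$, solve $\hat G\hat z+\hat L_{\hat{\mathcal A}}^\top\hat y=v$ and $\hat L_{\hat{\mathcal A}}\hat z=0$. Set $\hat s^2=\mathbb P_n\hat\phi^2$, where
$$\hat\phi=\hat z^\top b\,(Y-b^\top\hat\beta)-\sum_{j\in\hat{\mathcal A}}\hat\ell_j^\top(\hat\lambda_j\hat z+\hat y_j\hat\beta),\qquad
\hat\ell_j=\sum_{i=0}^1(2i-1)\frac{\mathbb 1_{B_{ji}}(b-\hat b_{B_{ji}})}{\mathbb P_n(B_{ji})}.\tag{2}$$

## 3 Theoretical Properties

### 3.1 Minimax Rate of Estimation

Fix a sufficiently large constant $K$. We assume:

- **(C1)** $\mathbb E(bb^\top)=I$ and $|Y|\le K$.
- **(C2)** Every cell has probability at least $p$. We write $N=np\ge1$.
- **(C3)** $\mathbb E[\exp\{(v^\top b)^2/K^2\}\mid W\in B]\le2$ for every unit vector $v$, when $B$ is a cell or the whole space.

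The procedure is equivariant under changes of basis. The identity in (C1) is thus only a normalization, which makes $\|\hat\beta-\beta^*\|$ the $L_2$ error of the fitted effect.

Let $\mathcal P_0$ be the class of laws satisfying these conditions, and let $\nu$ be the largest number of the $2m$ cells that contain a common point. For $\sigma\in(0,1]$, the class $\mathcal P_\sigma$ also requires $LL^\top\succeq\sigma^2I$ and $\nu\le K$. With $1/0=\infty$, define
$$\psi_\sigma=\frac{k}{N(\sigma\vee\delta)^2}+\min\bigg\{\frac m{N\sigma^2},\ \sqrt{\frac{\log(2+m/q)}{N\delta^2}}\bigg\},\qquad q=1\vee\frac{\sigma^2\sqrt N}{\delta}.$$
From here on, $c$ and $C$ denote positive constants depending only on $K$ and on the error probability $\alpha$.

**Theorem 3.1.** *Let $\sigma,\delta\in[0,1]$, and let the tolerances be deterministic.*

*(i) If $\min_j\delta_j\ge\delta$ and $\psi_\sigma\le c$, then under every law in $\mathcal P_\sigma$, with probability at least $1-\alpha$,*
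$$\|\hat\beta-\beta^*\|^2\le C(\psi_\sigma+R^2).$$

*(ii) Let $k,m\ge2$, $p\le1/(2m)$, all $\delta_j=\delta$, and $\sigma,\delta\le c_0$ for a small absolute constant $c_0$. If $\sigma>0$, let $k\ge2m$. There are a basis and $m$ conditional statistical parity constraints on disjoint strata such that every estimator $\bar\beta$ satisfies*
$$\sup_{\mathbb P\in\mathcal P_\sigma}\mathbb P\{\|\bar\beta-\beta^*\|^2\ge c(1\wedge\psi_\sigma)\}\ge1/4 .$$
*This holds even when all nuisance functions are known. If $\sigma=0<\delta$, it holds among laws satisfying LICQ and SC.*

The zero estimator has error at most one, so the minimax squared error is $1\wedge\psi_\sigma$. For fixed $k,m,p$ and $\sigma>0$, we obtain the rate $n^{-1/2}+R$ uniformly and without SC. For $\sigma=0<\delta$, the minimax rate is $n^{-1/4}$. For $\sigma=\delta=0$, no estimator is uniformly consistent.

### 3.2 Inferences under Random Tolerances

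Put
$$\kappa=\frac{\log(1+m)}{\eta\delta^2},\qquad \chi=\frac{k}{N\delta^2}+\frac{\kappa\,(\nu\wedge\kappa)}{N}.$$

**Theorem 3.2.** *Draw the tolerances from (1). Consider any sequence of laws in $\mathcal P_0$, allowing $k,m,p,\delta,\eta$ to depend on $n$.*

*(i) If $\kappa^5(\chi+R^2)=o_{\mathbb P}(1)$, then $\hat{\mathcal A}$ equals the active set of (P) with probability tending to one, and*
$$\|\hat\beta-\beta^*\|^2=O_{\mathbb P}(\chi+R^2).$$

*(ii) Suppose that $\kappa^4k=o(p^2\sqrt n)$ and $R=o_{\mathbb P}(n^{-1/2})$. Suppose also that $\|Y-Y^\circ\|_{2,\mathbb P}=o_{\mathbb P}(1)$ for a nonrandom function $Y^\circ$ of one observation with $|Y^\circ|\le K$ and $\mathbb E(Y^\circ\mid W)=\tau$. For $\|v\|\le1$, let $\phi$ be the population version of (2), with $Y^\circ$ in place of $Y$, and let $s^2$ be its variance given the tolerances.*

*Then the conditional law of $\sqrt n\,v^\top(\hat\beta-\beta^*)$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,s^2)$ in bounded Lipschitz distance, and $\hat s-s=o_{\mathbb P}(1)$. For any fixed $s_0>0$, the interval*
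$$v^\top\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,(\hat s\vee s_0)/\sqrt n$$
*has asymptotic coverage at least $1-\alpha$. The coverage tends to $1-\alpha$ if $\mathbb P(s\ge s_0)\to1$.*

*(iii) Let $k,m\ge2$, $p\le1/(2m)$, $\delta\le c_0$ and $\kappa^2\le N$. Replace (1) by any distribution on $[(1-\eta)\delta,\delta]^m$, independent of the data. For every estimator $\bar\beta$, some law in $\mathcal P_0$ with $\nu=1$ satisfies*
$$\mathbb P\{\|\bar\beta-\beta^*\|^2\ge c(1\wedge\chi)\}\ge c.$$

Since the sequence of laws is arbitrary, parts (i) and (ii) are uniform. Neither assumes LICQ or SC, and the rows of $L$ may even coincide. For fixed $k,p,\delta,\eta$, normal inference is valid when $\log m=o(n^{1/8})$. For fixed $m,p,\delta,\eta$, it is valid when $k=o(\sqrt n)$. The perturbation size $\eta$ may tend to zero.

The inference concerns the solution at the realized tolerances. Theorem 3.1(ii) shows that uniform root-$n$ inference for the nominal solution is impossible.

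### 3.3 Trade-off between Fairness and Survival Value Function

We return to deterministic tolerances.

**Theorem 3.3.** *(i) Under the conditions of Theorem 3.1(i) with $\sigma=0$, with probability at least $1-\alpha$,*
$$|L_j^\top\hat\beta|\le\delta_j+C\delta(\psi_0+R^2)\ \text{ for all }j,\qquad Q(\hat\beta)-Q(\beta^*)\le C(\psi_0+R^2).$$
*On this event, if $R^2\le\psi_0$, then $\check\beta=\hat\beta/(1+2C\psi_0)$ satisfies all population constraints and $Q(\check\beta)-Q(\beta^*)\lesssim\psi_0$.*

*(ii) In the setting of Theorem 3.1(ii) with $\sigma=0$, every estimator has the following property under some law. With probability at least $1/4$, it violates a constraint or has excess risk at least $c(1\wedge\psi_0)$.*

When $R$ is negligible, the violation in (i) has order $k/(N\delta)+\sqrt{\log(2+m)/N}$. The uniform convergence argument usual in fair learning (e.g., Donini et al., 2018) gives only $\sqrt{(k+\log m)/N}$.

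Let $\mathcal V(g)$ be the mean survival time under a rule $g$, and let $g^*=\mathbb 1\{\tau>0\}$. Under the margin condition $\mathbb P(0<|\tau|\le t)\lesssim t^a$, Lemma 5.2 of Audibert and Tsybakov (2007) bounds the regret of $\mathbb 1\{f>0\}$ by a multiple of $\|f-\tau\|_{2,\mathbb P}^{2(1+a)/(2+a)}$. Consequently,
$$\mathcal V(g^*)-\mathcal V(\mathbb 1\{\check\beta^\top b>0\})\lesssim\{Q(\beta^*)+\psi_0\}^{(1+a)/(2+a)}.$$

## 4 Conclusion

With fixed tolerances, estimating the fairness constraints can slow the attainable rate to $n^{-1/4}$. A small random tightening removes this obstruction and makes Wald inference uniformly valid.

Our lower bounds concern sampling error, and we do not claim optimal dependence on $R$. Our rates require known cells, so they exclude the equal opportunity criterion, whose cells depend on $\tau$. Lemma B.3 applies to any matrix with bounded rows, however, and so makes LICQ and SC automatic for that criterion as well.

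## Appendix

## A Regularity Definitions and Standard Facts

Put $\tilde\beta=\mathbb E(\tau b)$, so that $\|\tilde\beta\|\le1$. The target is the Euclidean projection of $\tilde\beta$ onto a polyhedron containing zero. The constraints are linear, so signed multipliers always exist:
$$\beta^*-\tilde\beta+L^\top\lambda=0,\qquad\lambda_jL_j^\top\beta^*=\delta_j|\lambda_j|,$$
$$\hat G\hat\beta-\mathbb P_n(bY)+\hat L^\top\hat\lambda=0,\qquad\hat\lambda_j\hat L_j^\top\hat\beta=\delta_j|\hat\lambda_j|.$$
Let $\mathcal A=\{j:|L_j^\top\beta^*|=\delta_j\}$. LICQ means that $L_{\mathcal A}$ has independent rows, and SC means that $\lambda_j\ne0$ on $\mathcal A$. Throughout, we write
$$h=\hat\beta-\beta^*,\quad \omega=\hat\lambda-\lambda,\quad D=\hat L-L,\quad u=D\beta^*,\quad \zeta=\mathbb P_n\{b(Y-b^\top\beta^*)\}-\hat L^\top\lambda .$$

We use three standard facts.

- **(F1)** The second-moment matrix of $n'\ge Ck$ independent copies of a vector with bounded sub-Gaussian norm is within $1/2$ of its mean in operator norm, except with probability $2e^{-cn'}$ (Vershynin, 2018, Chapter 4).
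- **(F2)** If $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log M)/10$, every test has average error at least $1/4$. This follows from the Fano and Pinsker inequalities.
- **(F3)** For $1\le d\le m/2$, there are $M\ge2$ subsets of $\{1,\dots,m\}$ of size $d$, with pairwise symmetric differences at least $cd$ and $\log M\ge cd\log(em/d)$. This is the Gilbert–Varshamov bound.

## B Proofs

**Lemma B.1.** *Let $\Gamma=\lambda^\top(L\beta^*-\hat L\hat\beta)$. Then $\Gamma\ge0$ and*
$$\hat Gh+\hat L^\top\omega=\zeta,\qquad h^\top\hat Gh+\Gamma\le\zeta^\top h+\omega^\top u.\tag{3}$$
*Moreover, $\|\beta^*\|,\|L^\top\lambda\|\le1$ and $\sum_j\delta_j|\lambda_j|\le1/4$. If $I/2\preceq\hat G\preceq2I$, the three sample analogues are at most $C$.*

*Proof.* The identity restates sample stationarity. Multiply it by $h^\top$ and use $\hat Lh=\hat L\hat\beta-L\beta^*-u$ to get
$$h^\top\hat Gh+\Gamma+\hat\lambda^\top(\hat L\hat\beta-L\beta^*)=\zeta^\top h+\omega^\top u .$$
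The second and third terms are nonnegative by complementarity and feasibility.

The norm bounds hold because $\beta^*$ is a projection onto a convex set containing zero. Also, $\sum_j\delta_j|\lambda_j|=\beta^{*\top}(\tilde\beta-\beta^*)\le1/4$. The same argument applies in the empirical norm, in which $Y$ has norm at most $K$. ∎

**Lemma B.2.** *Let $k+\log m\le cN$, and fix the tolerances and $t\ge0$. With probability at least $1-\alpha$, we have $I/2\preceq\hat G\preceq 2I$, $\mathbb P_n(B)\ge\mathbb P(B)/2$ for all cells, and*
$$\max_j\|D_j\|^2\lesssim\frac{k+\log m}N,\qquad\|u\|_\infty^2\lesssim\frac{\log(2+m)}N,\qquad\sum_ju_j^2\,\mathbb 1\{|u_j|>t\}\lesssim\frac mNe^{-cNt^2},$$
$$\|\zeta+D^\top\lambda\|\lesssim\sqrt{k/n}+R,\qquad\|D^\top\lambda\|\lesssim\|\lambda\|_1\sqrt{k/N}.$$
*If $m\le k$ and $\nu\le K$, then also $\|D\|_{\rm op}\lesssim\sqrt{k/N}$.*

*Proof.* The first two claims follow from (F1) and Chernoff's bound. Put $\xi_B=\mathbb P_n\{\mathbb 1_B(b-b_B)\}/\mathbb P(B)$. Then
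$$\hat b_B-b_B=\xi_B\,\mathbb P(B)/\mathbb P_n(B),\tag{4}$$
and the scalar factor is at most 2. It therefore suffices to bound the vectors $\xi_B$.

For unit $v$ and $i\ge2$, the summand of $v^\top\xi_B$ has $i$th absolute moment at most $i!\,C^ip^{1-i}$. Hence $\mathbb E(v^\top\xi_B)^2\lesssim1/N$, and Bernstein's inequality gives
$$\mathbb P(|v^\top\xi_B|>x)\le2e^{-cNx^2},\qquad 0\le x\le1.$$
A union bound over cells gives the bound on $\|u\|_\infty$. Adding a $1/4$-net of the sphere gives the bound on $\max_j\|D_j\|$. Integrating the tail up to 1 and applying Markov's inequality gives the thresholded sum. Markov's inequality with $\mathbb E\|\xi_B\|^2\lesssim k/N$ gives the bound on $D^\top\lambda$.

Next, $\zeta+D^\top\lambda=\mathbb P_n\{b(Y-b^\top\beta^*)\}-(\tilde\beta-\beta^*)$. On each fold, its conditional mean has norm $\|\mathbb E(br)\|\le R$, and its total variance is $O(k/n)$ by (C3).

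Finally, suppose $\nu\le K$. The moment bound then also holds for $\sum_Ba_Bv^\top\xi_B$ with $\|a\|=1$, since each observation contributes to at most $K$ cells. Nets for $a$ and $v$ give the operator norm bound. ∎

### Proof of Theorem 3.1(i)

The condition $\psi_\sigma\le c$ implies the size condition of Lemma B.2, since $m\le k$ when $\sigma>0$. Work on the event of that lemma, and put $a=\sqrt{k/N}/(\sigma\vee\delta)+R$.

Lemma B.1 gives $\|\lambda\|_1,\|\omega\|_1\lesssim1/\delta$ and $\|\lambda\|\le1/\sigma$. Thus $\|\zeta\|\lesssim a$, and (3) yields
$$\|h\|^2\lesssim a^2+\|u\|_\infty/\delta\lesssim a^2+\sqrt{\log(2+m)/(N\delta^2)}.\tag{5}$$
This settles the case $\sigma=0$.

Let $\sigma>0$. We claim that $\|\omega\|\lesssim1/(\sigma\vee\delta)$. If $\sigma\le\delta$, this follows from the $\ell_1$ bound. Otherwise $\|D\|_{\rm op}\le\sigma/2$, so $\|\hat\lambda\|\le2\|\hat L^\top\hat\lambda\|/\sigma\lesssim1/\sigma$. By (3),
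$$\sigma\|\omega\|\le\|\hat L^\top\omega\|+\|D\|_{\rm op}\|\omega\|\lesssim a+\|h\|.$$
Split $\omega^\top u$ according to whether $|u_j|\le t$. Bound the first part by $t\|\omega\|_1$ and the second by the Cauchy–Schwarz inequality. Then (3) gives
$$\|h\|^2\lesssim a^2+\frac t\delta+\frac m{N\sigma^2}e^{-cNt^2},$$
with the middle term absent when $t=0$.

The choice $t=0$ gives the first entry of the minimum in $\psi_\sigma$. If $q>1$, the choice $cNt^2=\log(2+m/q)$ gives the second, because $q/(N\sigma^2)=1/(\delta\sqrt N)$. If $q=1$, the second entry is given by (5). ∎

### Proof of Theorem 3.1(ii)

*Step 0: realizing a constraint matrix.* Let $X=(b,J)$, with $b$ uniform on the sphere of radius $\sqrt k$. The stratum $J\in\{0,\dots,m\}$ is independent of $b$, with $\mathbb P(J=j)=2p$ for $j\ge1$. Put $B_{ji}=\{J=j,S=i\}$.

Since $\mathbb Eb_1^4\le3$, we have $c_k=\mathbb E(b_1\sin b_1)\ge1/2$. Define
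$$f_x(b)=c_k^{-1}\|x\|\sin(x^\top b/\|x\|),\qquad f_0=0.$$
Rotational symmetry gives $\mathbb Ef_x=0$ and $\mathbb E(bf_x)=x$. Since the sine is bounded and Lipschitz, $|f_x|\le2\|x\|$ and $\|f_x-f_{x'}\|_{2}\le6\|x-x'\|$.

For any $L$ with rows of norm at most $1/2$, set $\mathbb P(S=1\mid X)=1/2+f_{L_J}(b)/4$, with $L_0=0$. The cells have probability $p$, condition (C3) holds, and the constraint matrix is $L$.

Assign treatment by a fair coin, let there be no censoring, and take $T=1/2+Af_{e_1/8}(b)$, where $e_1,\dots,e_k$ are the coordinate vectors. Then $\tilde\beta=e_1/8$. For one observation, the chi-square divergence between two such laws is at most $Cp\|L-L'\|_F^2$. For the sample,
$$\mathrm{KL}\le CN\|L-L'\|_F^2.\tag{6}$$

Replacing $(\tilde\beta,L)$ by $(\tilde\beta/8,8L)$ divides the solution by 8. We may therefore compute with $\tilde\beta=e_1$, provided that all rows have norm $O(c_0)$.

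*Step 1: the first term.* Let $\rho=\sigma\vee\delta$, or $\rho=c_0/\sqrt N$ if both vanish. Set $L_1=2\rho(e_1+x)$, where $x$ is supported on the last $\lfloor k/2\rfloor$ coordinates and $\|x\|=\epsilon\le1$. For $j\ge2$, set $L_j=\sigma e_j$, read as zero if $\sigma=0$. These laws lie in $\mathcal P_\sigma$, and
$$\beta^*=e_1-t(e_1+x),\qquad t=\frac{1-\delta_1/(2\rho)}{1+\epsilon^2}\ge\frac14.$$
Choose $M\ge2$ vectors $x$ that are $c\epsilon$-separated, with $\log M\gtrsim k$. By (6) and (F2), we obtain the lower bound $\epsilon^2\asymp1\wedge k/(N\rho^2)$.

This proves the theorem if $\sigma\ge\delta$ or $N\delta^2\le k$. Assume from now on that $\sigma<\delta$ and $N\delta^2>k$.

*Step 2: the second term when $\sigma=0$.* Put $\epsilon=c_1\{1\wedge\sqrt{\log(em)/(N\delta^2)}\}$ with $c_1$ small, and $\theta^2=\epsilon/2$. For $0\le j\le m$, let $\mathbb P_j$ have rows
$$L_i=\delta\{(2+\epsilon\mathbb 1\{i=j\})e_1+(-1)^i\theta e_2\}.$$
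For $j\ge1$, the projection of $e_1$ onto constraint $j$ alone is
$$\beta=e_1-tL_j/\delta,\qquad t=\frac{1+\epsilon}{(2+\epsilon)^2+\theta^2}\in[1/5,1/4].$$
Here $(2+\epsilon)\beta_1=1+t\theta^2$, so $\beta_1\ge1/3$. For $i\ne j$,
$$0<L_i^\top\beta/\delta\le1-\epsilon\beta_1+2t\theta^2<1.$$
Hence $\beta^*=\beta$, LICQ and SC hold, and $\beta_2^*=-(-1)^jt\theta$.

Different $\mathbb P_j$ perturb $\mathbb P_0$ on disjoint strata. The uniform mixture of the sample laws over even $j\ge1$, or over odd $j$, therefore has chi-square divergence from $\mathbb P_0^n$ at most
$$\{\exp(CN\delta^2\epsilon^2)-1\}/\lfloor m/2\rfloor\le1/4.$$
The two mixtures are within $1/2$ in total variation. Thus the squared error is at least $t^2\theta^2\gtrsim\epsilon$ with probability at least $1/4$ under some $\mathbb P_j$.

*Step 3: the second term when $\sigma>0$.* Put
$$d=\lceil q\rceil\wedge\lfloor m/2\rfloor,\qquad\epsilon=c_1\Big\{1\wedge\sqrt{\tfrac{\log(em/d)}{N\delta^2}}\Big\},\qquad\theta^2=d\epsilon\vee\frac{\sigma^2}{\delta^2}.$$
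If $\epsilon<k/(N\delta^2)$, Step 1 suffices. Otherwise $d\epsilon=d\epsilon^2/\epsilon\le d\log(em/d)/k\le1$, so $\theta\le1$.

For each set $F$ from (F3), take
$$L_j=\delta\{(2+\epsilon\mathbb 1\{j\in F\})e_1+\theta e_{j+1}\}.$$
Then $LL^\top\succeq\sigma^2I$. Given the first coordinate $x>0$ of the solution, coordinate $j+1$ equals $-y$ for $j\in F$ and $-y'$ otherwise, where
$$y=\{(2+\epsilon)x-1\}_+/\theta,\qquad y'=(2x-1)_+/\theta.$$
The value $x$ minimizes $(1-x)^2+dy^2+(m-d)y'^2$, and so does not depend on $F$.

If $x>1/2$, then $y-y'=\epsilon x/\theta$. If $x\le1/2$, then $y'=0$, and stationarity gives $1-x=d(2+\epsilon)y/\theta$, so $y\ge\theta/(6d)$. In both cases $y-y'\ge\epsilon/(6\theta)$.

The squared separation of the solutions is therefore at least a constant times
$$d\epsilon^2/\theta^2=\min\{\epsilon,\ d\epsilon^2\delta^2/\sigma^2\}.$$
Recall that $\epsilon\ge c_1/(\delta\sqrt N)$. The second entry is at least $c_1\epsilon$ when $d=\lceil q\rceil$, and at least $cm/(N\sigma^2)$ when $d=\lfloor m/2\rfloor$. By (6), the divergences are at most $Cc_1^2d\log(em/d)$. Fact (F2) completes the proof. ∎

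The next lemma is the key to Theorem 3.2. None of its bounds involves $k$.

**Lemma B.3.** *Let $L$ be any matrix with rows of norm at most $C$, let $\|\tilde\beta\|\le1$, and draw the tolerances from (1). Then LICQ and SC hold almost surely. With $\gamma=\min_j(|\lambda_j|+\delta_j-|L_j^\top\beta^*|)$,*
$$\mathbb E\operatorname{tr}(L_{\mathcal A}L_{\mathcal A}^\top)^{-1}\le\kappa,\qquad\mathbb E|\mathcal A|\lesssim\kappa,\qquad\mathbb P(\gamma\le x)\lesssim\kappa^2x.$$

*Proof.* Regard the tolerance vector as a point of $(0,\infty)^m$. A dependence among active rows forces a signed linear relation among their tolerances. Hence LICQ holds outside finitely many hyperplanes.

Under LICQ, with $\varepsilon_j=\operatorname{sign}(L_j^\top\beta^*)$,
$$\lambda_{\mathcal A}=(L_{\mathcal A}L_{\mathcal A}^\top)^{-1}\{L_{\mathcal A}\tilde\beta-(\varepsilon_j\delta_j)_{j\in\mathcal A}\}.$$
Thus SC holds outside finitely many further hyperplanes. At the remaining points, the optimality conditions show that the active set and its signs are locally constant. Therefore
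$$a_j:=-\frac{\partial|\lambda_j|}{\partial\delta_j}=[(L_{\mathcal A}L_{\mathcal A}^\top)^{-1}]_{jj}\ge\|L_j\|^{-2}\ge c\qquad(j\in\mathcal A),\tag{7}$$
while $a_j=0$ for $j\notin\mathcal A$. The optimal value of $\|\beta-\tilde\beta\|^2/2$ is convex in the tolerances, with partial derivative $-|\lambda_j|$. Hence $|\lambda_j|$ is nonincreasing in $\delta_j$.

Put $w=\eta\delta/\log(1+m)$ and $t_0=(1-\eta)\delta$. Each tolerance has density $f(t)=e^{(t-t_0)/w}/(mw)$ on $[t_0,\delta]$. On this range, Lemma B.1 gives $\|\lambda\|_1\le1/(2\delta)$. Condition on the other tolerances and integrate by parts, using monotonicity and $f'=f/w$:
$$\mathbb Ea_j\le\frac{f(t_0)}{2\delta}+\frac{\mathbb E|\lambda_j|}w .$$
Summing over $j$ gives $\mathbb E\sum_ja_j\le1/(\delta w)=\kappa$. Together with (7), this proves the first two bounds.

For the third, let $\beta^{(j)}$ be the solution with constraint $j$ deleted, and put $t_j=|L_j^\top\beta^{(j)}|$. This threshold is independent of $\delta_j$. If $\delta_j>t_j$, the constraint has slack $\delta_j-t_j$. If $\delta_j<t_j$, it is active, and integrating (7) gives $|\lambda_j|\ge c(t_j-\delta_j)$. Thus $\gamma\ge c\min_j|\delta_j-t_j|$.

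Let $F$ be the distribution function of $\delta_j$. The function $\log(F+1/m)$ is $1/w$-Lipschitz on $\mathbb R$. For $x\le w$, it follows that
$$\sum_j\mathbb P(|\delta_j-t_j|\le x)\le\frac{3x}w\sum_j\mathbb E\{F(t_j)+1/m\}=\frac{3x}w(\mathbb E|\mathcal A|+1).$$
Since $1/w\le\kappa$, the claim follows. For $x>w$ it is trivial. ∎

### Proof of Theorem 3.2

*Part (i).* Put $\Sigma=L_{\mathcal A}L_{\mathcal A}^\top$. By Lemma B.3,
$$\operatorname{tr}\Sigma^{-1}=O_{\mathbb P}(\kappa),\qquad|\mathcal A|=O_{\mathbb P}(\kappa),\qquad1/\gamma=O_{\mathbb P}(\kappa^2).$$
These quantities are independent of the data. Hence $\|D_{\mathcal A}\|_F=O_{\mathbb P}(\sqrt{\kappa k/N})=o_{\mathbb P}(\kappa^{-1/2})$. With probability tending to one, $\|L_{\mathcal A}^\top x\|\le2\|\hat L_{\mathcal A}^\top x\|$ for all $x$, and $I/2\preceq\hat G\preceq2I$.

On this event, every system
$$\hat Gh'+\hat L_{\mathcal A}^\top\omega'=\zeta',\qquad\hat L_{\mathcal A}h'=-u'\tag{8}$$
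has a unique solution. It satisfies $h'^\top\hat Gh'=\zeta'^\top h'+\omega'^\top u'$ and $\|\Sigma^{1/2}\omega'\|\le2\|\zeta'\|+4\|h'\|$. Therefore
$$\|h'\|+\|\Sigma^{1/2}\omega'\|\lesssim\|\zeta'\|+\|\Sigma^{-1/2}u'\|.\tag{9}$$

Take $(\zeta',u')=(\zeta,u_{\mathcal A})$. Lemma B.2 gives $\|\zeta\|^2=O_{\mathbb P}(\chi+R^2)$.

Let $\ell_j$ be the population version of $\hat\ell_j$. By (4) and the Cauchy–Schwarz inequality, for vectors $x_j$ independent of the data,
$$\sum_j|(D_j-\mathbb P_n\ell_j)^\top x_j|=O_{\mathbb P}\Big(N^{-1}\sum_j\|x_j\|\Big).\tag{10}$$
Each observation lies in at most $\nu\wedge2|\mathcal A|$ active cells. The conditional covariance of $(\mathbb P_n\ell_j^\top\beta^*)_{j\in\mathcal A}$ is thus at most $C(\nu\wedge|\mathcal A|)I/N$. Consequently,
$$\|\Sigma^{-1/2}u_{\mathcal A}\|^2=O_{\mathbb P}\{\kappa(\nu\wedge\kappa)/N+\kappa^3/N^2\}=O_{\mathbb P}(\chi).$$

By (9), $\|h'\|^2=O_{\mathbb P}(\chi+R^2)$ and $\|\omega'\|^2=O_{\mathbb P}\{\kappa(\chi+R^2)\}=o_{\mathbb P}(\gamma^2)$. Also,
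$$\|\hat L(\beta^*+h')-L\beta^*\|_\infty\le\|u\|_\infty+O_{\mathbb P}(\|h'\|)=o_{\mathbb P}(\gamma).$$
With probability tending to one, the multipliers $\lambda_{\mathcal A}+\omega'$ keep their signs and the inactive constraints stay strictly feasible. The point $\beta^*+h'$ then satisfies the sample optimality conditions. It equals $\hat\beta$, and $\hat{\mathcal A}=\mathcal A$.

*Part (ii).* Put $\varrho=\kappa\sqrt{k/N}$. The hypotheses imply those of part (i). Thus $\|h\|=O_{\mathbb P}(\varrho)$, $\|\omega\|=O_{\mathbb P}(\sqrt\kappa\varrho)$ and $\|\omega\|_1=O_{\mathbb P}(\kappa\varrho)$.

Let $y=\Sigma^{-1}L_{\mathcal A}v$ and $z=v-L_{\mathcal A}^\top y$. Then $L_{\mathcal A}z=0$, $\|z\|\le1$ and $\|y\|=O_{\mathbb P}(\sqrt\kappa)$. The vectors $x_j=\lambda_jz+y_j\beta^*$ satisfy $\sum_{j\in\mathcal A}\|x_j\|=O_{\mathbb P}(\kappa)$. From (8),
$$v^\top h=z^\top\zeta-y^\top u_{\mathcal A}-\big\{z^\top(\hat G-I)h+(D_{\mathcal A}z)^\top\omega_{\mathcal A}+y^\top D_{\mathcal A}h\big\}.$$
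The term in braces is $O_{\mathbb P}(\varrho^2)=o_{\mathbb P}(n^{-1/2})$. The leading term equals
$$\mathbb P_n\{z^\top b(Y-b^\top\beta^*)\}-\sum_{j\in\mathcal A}D_j^\top x_j.$$
Replacing $D_j$ by $\mathbb P_n\ell_j$ costs $O_{\mathbb P}(\kappa/N)$ by (10). Replacing $Y$ by $Y^\circ$ costs $O(R)+o_{\mathbb P}(n^{-1/2})$, by conditioning on the training fold. Hence
$$v^\top h=\mathbb P_n\phi+o_{\mathbb P}(n^{-1/2}).$$

Given the tolerances, $\phi$ has mean $z^\top L^\top\lambda=0$. Minkowski's inequality gives $\|\phi\|_{i,\mathbb P}=O_{\mathbb P}(\kappa p^{1/i-1})$ for $i=3,4$. Lindeberg replacement bounds the normal approximation error, for test functions with bounded third derivative, by a multiple of $\|\phi\|_{3,\mathbb P}^3/\sqrt n=o_{\mathbb P}(1)$. Smoothing gives the bounded Lipschitz statement.

It remains to treat the variance estimate. The pair $(\hat z-z,\hat y-y)$ solves (8) with
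$$\zeta'=-(\hat G-I)z-D_{\mathcal A}^\top y,\qquad u'=D_{\mathcal A}z.$$
By (9), $\|\hat z-z\|=O_{\mathbb P}(\varrho)$ and $\|\hat y-y\|_1=O_{\mathbb P}(\kappa\varrho)$. The estimated vectors $\hat x_j$ therefore satisfy $\sum_j\|\hat x_j-x_j\|=O_{\mathbb P}(\kappa\varrho)$.

Write $\|\cdot\|_n$ for the empirical $L_2$ norm. Fact (F1) applied within cells, Chernoff's bound and the proof of Lemma B.2 give, uniformly in $j$ and unit $x$,
$$\|\hat\ell_j^\top x\|_n=O_{\mathbb P}(p^{-1/2}),\qquad\|(\hat\ell_j-\ell_j)^\top x\|_n=O_{\mathbb P}(\varrho p^{-1/2}).$$
Also, $\max_i\|b(W_i)\|=O_{\mathbb P}(\sqrt{k+\log n})$. Thus
$$\|\hat\phi-\phi\|_n=O_{\mathbb P}\big(\kappa\varrho/\sqrt p+\varrho\sqrt{k+\log n}\big)+\|z^\top b(Y-Y^\circ)\|_n=o_{\mathbb P}(1).$$
Chebyshev's inequality gives $\mathbb P_n\phi^2-s^2=O_{\mathbb P}(\|\phi\|_{4,\mathbb P}^2/\sqrt n)=o_{\mathbb P}(1)$. Hence $\hat s-s=o_{\mathbb P}(1)$. The coverage claims follow because centered normal densities are uniformly bounded outside any fixed neighborhood of zero.

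*Part (iii).* It suffices to prove Bayes lower bounds for each tolerance vector, under priors that do not depend on that vector. Averaging over the tolerances then gives the result. Step 1 above does this for the term $k/(N\delta^2)$.

For the term $\kappa/N$, use Step 0 with $\theta^2=2\eta/\log(1+m)\le1$ and
$$L_j=2\delta\exp(E_j)\,(e_1+\theta\varepsilon_je_2).$$
Here the $E_j$ are independent exponential variables with mean $\theta^2$, and the $\varepsilon_j$ are independent uniform signs. Put $M_j=E_j+\log(\delta/\delta_j)$, where the shift lies in $[0,2\eta]$. Constraint $j$ reads
$$|\beta_1+\theta\varepsilon_j\beta_2|\le\exp(-M_j)/2.$$

Let $i$ and $i'$ index the largest and second largest $M_j$. We have $\mathbb P(E_j>2\eta)=1/(1+m)$ and $\mathbb P(\max_jE_j>x)\le(1+m)^{1-x}$. For a large absolute constant $C_1$, the event
$$\{2\eta\le M_{i'}\le C_1,\ \varepsilon_i\ne\varepsilon_{i'}\}$$
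therefore has probability at least $c$. Condition on this event, on $i$, on the signs and on $(E_j)_{j\ne i}$. By memorylessness, the gap $x=M_i-M_{i'}$ is exponential with mean $\theta^2$.

Constraints $i$ and $i'$ imply all the others. For $x\le\theta^2$, the vertex at which both attain their upper limits has $\beta_1\le1/2$ and
$$\beta_2=\varepsilon_i\exp(-M_{i'})(e^{-x}-1)/(4\theta).$$
This vertex is the solution, because $|\beta_2|\le\theta(1-\beta_1)$.

Take $\epsilon=c_1/(\delta\sqrt N)$, which is at most $\theta^2/2$ since $\kappa^2\le N$. For $x\le\theta^2/2$, the gaps $x$ and $x+\epsilon$ give solutions at distance at least $c\epsilon/\theta$. By (6), their divergence is at most $Cc_1^2$. Apply (F2) to each such pair and integrate over $x$, whose density is at least $1/(e\theta^2)$ on $[0,\theta^2]$. With Bayes probability at least $c$, the squared error is at least $c\epsilon^2/\theta^2\asymp\kappa/N$.

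Only matrices with $\max_jE_j\le C_1+1$ were used. Restricting the prior to these, which Step 0 realizes, completes the proof. ∎

### Proof of Theorem 3.3

By Lemma B.2 and (5),
$$\|D\hat\beta\|_\infty\le\|u\|_\infty+\max_j\|D_j\|\,\|h\|\lesssim\delta(\psi_0+R^2).$$
Sample feasibility gives the first bound. Inequality (3) also gives $\Gamma\lesssim\psi_0+R^2$, so
$$Q(\hat\beta)-Q(\beta^*)=\|h\|^2-2\lambda^\top Lh=\|h\|^2+2\Gamma+2\lambda^\top D\hat\beta\lesssim\psi_0+R^2.$$
If $R^2\le\psi_0$, dividing by $1+2C\psi_0$ restores feasibility and changes $Q$ by $O(\psi_0)$. This proves (i).

Every feasible $\beta$ satisfies $Q(\beta)-Q(\beta^*)\ge\|\beta-\beta^*\|^2$, since $\beta^*$ is a projection. Part (ii) therefore follows from Theorem 3.1(ii). ∎
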